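# The Identified Set in Linear Regressions with Errors in all Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which coefficient vectors are compatible with the data in a linear regression whose variables are all mismeasured. First, we derive the exact identified set when the errors are mutually independent apart from a jointly normal component. No moments are needed: it is enough that no error has a characteristic function that vanishes on an interval. The result extends the identification theorem of Ben-Moshe (2021) and corrects its criterion for independent errors. In an example with three regressors, the identified set is one point, two points, or a point and a segment, depending only on the error variance. Second, we let the measurement errors be arbitrarily dependent and give a necessary and sufficient condition for the coefficients to be identified under every such error distribution.

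## 1 Introduction

Applied regressions often contain several mismeasured variables for which there are no instruments or repeated measurements. What can then be learned about the coefficients depends on the shapes of unobserved distributions.

With one regressor and independent errors, Reiersøl (1950) gives the full answer. Identification fails exactly when the regressor is normal and at least one error has a normal component.

With several regressors, Klepper and Leamer (1984) describe the coefficients compatible with second moments. Geary (1941) and Erickson and Whited (2002) obtain identification from higher moments. Willassen (1979) and Kapteyn and Wansbeek (1983) obtain it by ruling out normal linear combinations of the regressors. Bekker (1986) shows, for normal errors, that such a combination matters only if it is independent of a complementary set of combinations. The most general criterion we know of is Theorem 2.1 of Ben-Moshe (2021), henceforth BM. It states necessary and sufficient conditions for point identification when the errors are either mutually independent with exponential moments or jointly normal.

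Our main result gives the entire identified set. It covers errors that are the sum of a vector with independent components and a normal vector, whose covariance matrix may be restricted in any known way. Both of BM's models are special cases. The regressors and errors may have no moments, and their characteristic functions may have zeros.

The result also corrects BM's criterion for independent errors. Changing the coefficients moves normal components between the errors and the regressors, in general in both directions. BM checks that the errors can give up such components, but the regressors must be able to do so as well. We exhibit a model that is identified although it meets all of BM's conditions for nonidentification. The example also shows that identification can depend on the size of the normal error components, and that it can hold locally while failing globally.

Our second result drops independence among the measurement errors, which is hard to defend when the variables come from a common source. It characterizes the regressor distributions that identify the coefficients whatever the joint distribution of the measurement errors, and it has no regularity conditions. Gassiat, Le Corff, and Lehéricy (2022) also allow two independent blocks of arbitrary noise. Their conditions are sufficient ones and require a signal with tails lighter than normal.

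The local part of our argument is the finite difference method of Khatri and Rao (1972) and Kagan, Linnik, and Rao (1973), and the equations for the covariance shift are BM's. Splitting off a largest normal component is a classical device, which Forré (2026) uses to identify independent sources observed in normal noise. Identities between characteristic functions near the origin need not hold globally (Székely and Rao, 2000). Evdokimov and White (2012) extend them across zeros in a model with repeated measurements. We extend them by analytic continuation in a single direction, along which observational equivalence itself forces the regressors to be normal.

Section 2 derives the identified set, Section 3 treats dependent measurement errors, and Section 4 concludes. Proofs are in the appendix.

**Notation.** A random vector $V$ has characteristic function $\phi_V$, whose continuous logarithm near the origin is $\varphi_V$, with $\varphi_V(0)=0$. We call $V$ *noncollinear* if $u'V$ is degenerate only for $u=0$. It *has an exponential moment* if $E[e^{\lambda\|V\|}]<\infty$ for some $\lambda>0$. Normal distributions may be degenerate. We write $e_k$ for the standard basis vectors and $\Delta_h g(s)=g(s+h)-g(s)$. For a symmetric matrix, $M\succeq0$ means positive semidefinite. If $M$ has order $p+1$, then $M_\eta$ is its upper left $p\times p$ block.

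## 2 Identification

We observe $(X,Y)$, generated by
$$
X=X^*+\eta,\qquad Y=\beta'X^*+\varepsilon, \tag{1}
$$
where $X^*$ and $\eta$ are $p$-dimensional and $X^*$ is noncollinear. The locations of the errors are unrestricted, so an intercept is implicit. In this section, as in BM, all entries of the true $\beta$ are nonzero. Put
$$
A=(I_p,\beta),\qquad a=(-\beta',1)',
$$
so that $(X',Y)'=A'X^*+(\eta',\varepsilon)'$ and $Aa=0$. Tildes mark the corresponding objects in an alternative model, whose regressors must also be noncollinear.

**Definition 2.1.** A random variable $V$ is *divisible by* $N(0,\sigma^2)$ if $\phi_V(x)e^{\sigma^2x^2/2}$ is a characteristic function. It is *normal-free* if this holds only for $\sigma^2=0$.

The set of such $\sigma^2$ is bounded because characteristic functions are bounded by one, and closed by Lévy's continuity theorem. Taking its maximum shows that every random variable is distributed as the independent sum of a normal-free variable and a centered normal variable.

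**Assumption 2.1.** $(\eta',\varepsilon)'=U+Z$, where $X^*,U_1,\dots,U_{p+1}$, and $Z$ are mutually independent, each $U_k$ is normal-free, and $Z\sim N(0,\Sigma)$ with $\Sigma$ in a known set $\mathcal S$ of positive semidefinite matrices.

If $\mathcal S$ consists of all nonnegative diagonal matrices, the assumption says exactly that $X^*,\eta_1,\dots,\eta_p,\varepsilon$ are mutually independent. If $U$ is constant, the errors are jointly normal. Other choices of $\mathcal S$ allow selected errors to be correlated or impose bounds on their normal components.

The *identified set* $\mathcal I$ consists of all $\tilde\beta\in\mathbb R^p$ for which some model satisfying (1) and Assumption 2.1 generates the true distribution of $(X,Y)$. Let $\mathcal I^\circ$ contain the elements of $\mathcal I$ with no zero entry. Identification in BM's parameter space means $\mathcal I^\circ=\{\beta\}$.

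The next assumption is imposed on the true model only.

**Assumption 2.2.** At least one of the following holds:

(i) none of $\phi_{\eta_1},\dots,\phi_{\eta_p},\phi_\varepsilon$ vanishes on a nonempty open interval;

(ii) $X^*$ has an exponential moment.

Part (i) leaves the regressors unrestricted. It holds in both of BM's models, where the errors have analytic characteristic functions. It also holds for all infinitely divisible errors, including Cauchy and Student errors. Part (ii) leaves the marginal distributions of the errors unrestricted.

We need two features of the regressors. The first is the set $\mathcal N$ of vectors $b\in\mathbb R^p$ for which there are $\mu\in\mathbb R$ and $\gamma\in\mathbb R^p$ with
$$
\phi_{X^*}(u+vb)=\phi_{X^*}(u)\exp\big(i\mu v-v\gamma'u-\tfrac12v^2\gamma'b\big),\qquad u\in\mathbb R^p,\ v\in\mathbb R. \tag{2}
$$
The following lemma links $\mathcal N$ to the condition of Bekker (1986), which is BM's Assumption 2.2(i)–(iii). The decomposition in part (ii) is of a known type (see Theis and Kawanabe, 2006).

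**Lemma 2.1.**

(i) *A nonzero $b$ is in $\mathcal N$ if and only if $b'X^*$ is normal and independent of $B'X^*$ for some $B\in\mathbb R^{p\times(p-1)}$ with $(b,B)$ nonsingular.*

(ii) *$\mathcal N$ is a linear subspace. We can write $X^*=G+R$, where $G\sim N(0,\Gamma)$ is independent of $R$, and $u'R$ is degenerate if and only if $u\in\mathcal N$. The matrix $\Gamma$ is positive definite on $\mathcal N$, and $\gamma=\Gamma b$ in (2).*

When second moments exist, $\Gamma b=\operatorname{Cov}(X^*,b'X^*)$ for $b\in\mathcal N$.

The second feature is the set of normal components that the regressors can give up or absorb.

**Definition 2.2.** A symmetric matrix $D$ is *removable* from a random vector $V$ if $\phi_V(u)e^{u'Du/2}$ is the characteristic function of a noncollinear random vector.

The matrix $D$ may be indefinite, in which case normal noise is added in some directions and taken out in others. For many distributions removability is a matrix inequality.

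**Lemma 2.2.** *Suppose that $X^*$ is distributed as an independent sum $G_*+R_*$, where $G_*\sim N(0,\Gamma_*)$ and $u'R_*$ is normal-free for a dense set of $u$. Then $\mathcal N=\{u:u'R_*\text{ is degenerate}\}$, and $\Gamma b=\Gamma_*b$ for $b\in\mathcal N$. A symmetric $D$ is removable from $X^*$ if and only if $\Gamma_*-D$ is positive semidefinite on $\mathbb R^p$ and positive definite on $\mathcal N$.*

The lemma applies if $R_*$ is bounded, has an atom, or is infinitely divisible without a Gaussian part. It also applies whenever $\dim\mathcal N\geq p-1$, since $R$ then lies on a line and its largest normal component can be split off.

We can now state the main result.

**Theorem 2.1.** *Let (1) and Assumptions 2.1 and 2.2 hold. For $\tilde\beta\in\mathbb R^p$, put $b=\beta-\tilde\beta$, $\tilde a=(-\tilde\beta',1)'$, and $K=\{k\le p:\tilde\beta_k=0\}$. Then $\tilde\beta\in\mathcal I$ if and only if there is a matrix $\Omega$ with $\Sigma+\Omega\in\mathcal S$ such that*

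(i) *$b\in\mathcal N$;*

(ii) *$\Omega\tilde a=A'\Gamma b$;*

(iii) *$\Omega_\eta$ is removable from $X^*+\sum_{k\in K}U_ke_k$.*

*Moreover, every observationally equivalent model satisfies (i)–(iii) with $\Omega=\tilde\Sigma-\Sigma$, and its $\tilde U_k$ is distributed as a translate of $U_k$ for each $k\notin K$.*

Thus, among models with nonzero coefficients, the normal-free parts of the errors are identified up to location even when $\beta$ is not.

The proof in Section A.3 runs as follows. Finite differences show that the log characteristic functions of $U_k$ and $\tilde U_k$ differ by a quadratic near the origin. This makes $b'X^*$ normal, so the identity extends analytically to a tube of fixed width around the line through $\tilde a$. Because the width is fixed, overlapping sections of the tube carry the identity across the zeros of the error characteristic functions. Conditions (i)–(iii) then follow from the global identity.

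When the covariance of the normal component is unrestricted, the identified set is very simple.

**Corollary 2.1.** *In Theorem 2.1, let $\mathcal S$ be the set of all positive semidefinite matrices, or of all positive definite matrices. If $a'\Sigma a>0$, then $\mathcal I=\beta+\mathcal N$. If $a'\Sigma a=0$, then $\mathcal I^\circ=\{\beta\}$.*

For jointly normal errors, the alternative models constructed in the proof also have jointly normal errors. The corollary therefore contains BM's Theorem 2.1(ii), and shows that its criterion survives the addition of independent nonnormal errors.

We turn to mutually independent errors. Let $\sigma_k^2=\Sigma_{kk}$ be the variance of the largest normal component of the $k$-th error, with $\varepsilon$ counted last. For $\tilde\beta=\beta-b$ with no zero entry, condition (ii) has the unique diagonal solution
$$
\omega_k=-\frac{(\Gamma b)_k}{\beta_k-b_k}\quad(k\le p),\qquad \omega_{p+1}=\beta'\Gamma b. \tag{3}
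$$
Substituting it into Theorem 2.1 gives the next result.

**Corollary 2.2.** *In Theorem 2.1, let $\mathcal S$ be the set of all nonnegative diagonal matrices. A vector $\beta-b$ with no zero entry is in the identified set if and only if*

(a) *$b\in\mathcal N$;*

(b) *$\omega_k\geq-\sigma_k^2$ for $k=1,\dots,p+1$;*

(c) *$\operatorname{diag}(\omega_1,\dots,\omega_p)$ is removable from $X^*$.*

*In particular, $\mathcal I^\circ\neq\{\beta\}$ if and only if some such $b\ne0$ satisfies (a)–(c).*

Under Lemma 2.2, these conditions form a finite system of algebraic equations and inequalities in $b$. For $p\le2$ this settles every case, since either $\mathcal N=\{0\}$ or the lemma applies.

BM's Theorem 2.1(i) asserts that identification fails exactly when some $b\neq0$ satisfies (a) and a sign version of (b), namely that $\sigma_k^2>0$ whenever $\omega_k<0$. Corollary 2.2 confirms, without moments, that these conditions are necessary for nonidentification. They are not sufficient. BM's construction takes (c) for granted when $b$ is small, on the ground that the new covariance matrix of the regressors is positive definite. The following case shows what (c) requires.

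**Corollary 2.3.** *In Corollary 2.2, suppose that Lemma 2.2 applies with $\Gamma_*=\theta\theta'$, and that $\mathcal N$ is spanned by a vector $d$ with $\theta'd=1$. Let $\theta_1,\dots,\theta_p$ and $\beta'\theta$ be nonzero. Then $\mathcal I$ consists of $\beta$ and the vectors $\beta-td$ with no zero entry for which*
$$
\omega_k=-\frac{t\theta_k}{\beta_k-td_k}\quad(k\le p),\qquad\omega_{p+1}=t\beta'\theta
$$
*satisfy $\omega_k\ge-\sigma_k^2$ for all $k$, and exactly one of $\omega_1,\dots,\omega_{p+1}$ is positive.*

In words, a single normal factor in the regressors can raise the variance of only one error.

**Example 2.1.** Let $F\sim N(0,1)$ and let $V_1,V_2$ be uniform on $[-1,1]$, all independent. Put
$$
X^*=(F+3V_1,\ F+3V_2,\ F+2V_1+2V_2)',\qquad\beta=(1,1,-1)'.
$$
Let the four errors be independent with $\sigma_k^2=\sigma^2>0$, for instance $N(0,\sigma^2)$. Corollary 2.3 applies with $\theta=(1,1,1)'$ and $d=(2,2,-3)'$, and
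$$
\omega_1=\omega_2=-\frac{t}{1-2t},\qquad\omega_3=-\frac{t}{3t-1},\qquad\omega_4=t.
$$
Exactly one of these is positive if and only if $1/3<t<1/2$. The remaining condition is
$$
\sigma^2\geq\max\Big\{\frac{t}{1-2t},\ \frac{t}{3t-1}\Big\}.
$$
On this interval the first ratio increases, the second decreases, and both equal $2$ at $t=2/5$. Hence
$$
\mathcal I=\begin{cases}
\{\beta\}, & \sigma^2<2,\\[2pt]
\{\beta,\ (\tfrac15,\tfrac15,\tfrac15)'\}, & \sigma^2=2,\\[2pt]
\{\beta\}\cup\big\{\beta-td:\ \frac{\sigma^2}{3\sigma^2-1}\le t\le\frac{\sigma^2}{2\sigma^2+1}\big\}, & \sigma^2>2.
\end{cases}
$$

With normal errors, BM's conditions hold for every $\sigma^2>0$, because $d\in\mathcal N$ and every error has a normal component. BM's Theorem 2.1(i) therefore fails when $\sigma^2<2$. No criterion that records only which errors have normal components can repair it. Moreover, $\beta$ is always an isolated point of $\mathcal I$, so examining small $b$ cannot decide identification.

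The next example shows that Assumption 2.2 cannot be replaced by finiteness of all moments.

**Example 2.2.** Let $\rho$ be the self-convolution of a smooth, real, even function supported in $(-\frac12,\frac12)$ with unit $L^2$ norm. Then $\rho$ is a characteristic function that vanishes outside $(-1,1)$, and its density $r$ has all moments. Let $X^*$ have density
$$
(2\pi)^{-1/2}e^{-x_1^2/2}\,r(x_2)\,\big(1+\operatorname{sign}(x_1)\cos3x_2\big).
$$
Its components are dependent, but $\phi_{X^*}(u)=e^{-u_1^2/2}\rho(u_2)$ for $|u_2|\le2$. An element of $\mathcal N$ with $b_2\neq0$ would make $\ln\rho$ quadratic near zero, and hence $r$ normal, which is impossible. If $e_1\in\mathcal N$, then (2) near the origin forces $\gamma=e_1$, which makes the components independent. So $\mathcal N=\{0\}$.

Take $\beta=(1,1)'$ and independent errors with $\phi_{\eta_1}=\phi_{\eta_2}=\rho$ and $\phi_\varepsilon(x)=\rho(x)e^{-x^2/2}$. Then
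$$
\phi_{X,Y}(s)=e^{-(s_1+s_3)^2/2-s_3^2/2}\,\rho(s_2+s_3)\rho(s_1)\rho(s_2)\rho(s_3).
$$
The exponent equals $-(s_1+2s_3)^2/4-s_1^2/4$. The same distribution thus arises from $\tilde\beta=(2,1)'$, with $\phi_{\tilde X^*}(u)=e^{-u_1^2/4}\rho(u_2)$ and independent errors. Identification fails although $\mathcal N=\{0\}$.

## 3 Identification with dependent measurement errors

We now remove all restrictions on the joint distribution of $\eta$. We also allow zero coefficients and require only $\beta\neq0$.

**Assumption 3.1.** $(\eta',\varepsilon)'=(U_\eta',U_\varepsilon)'+Z$, where $X^*$, the $p$-vector $U_\eta$, the scalar $U_\varepsilon$, and $Z$ are mutually independent, and $Z$ is normal with arbitrary covariance matrix.

This class contains every error distribution of Section 2, and every one in which $\eta$ is independent of $\varepsilon$. In this section, identification is relative to all models satisfying (1) and Assumption 3.1. Some restriction on the dependence between $\eta$ and $\varepsilon$ is unavoidable. Without one, the error vector could equal $\tilde A'\tilde X^*$, and the signal and the error could exchange roles.

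**Theorem 3.1.** *Fix $\beta\neq0$ and the distribution of a noncollinear $X^*$. The vector $\beta$ is identified under every error distribution satisfying Assumption 3.1 if and only if there are no $b\neq0$ and $c\in\mathbb R$ such that*
$$
\varphi_{X^*}(u+t\beta+vb)-\varphi_{X^*}(u+t\beta)-\varphi_{X^*}(u+vb)+\varphi_{X^*}(u)=-ctv \tag{4}
$$
*for all $(u,t,v)$ near the origin. More precisely:*

(i) *in every observationally equivalent model, $b=\beta-\tilde\beta$ satisfies (4) for some $c$;*

(ii) *if some $b\neq0$ satisfies (4), then for some error distribution there is an observationally equivalent model with $\tilde\beta\ne\beta$, and in both models the measurement errors are independent of the equation error.*

When $X^*$ has second moments, (4) says that $\beta'\nabla^2\varphi_{X^*}(u)b$ is constant near the origin. Rank conditions on cumulants, in the tradition of Geary (1941), rule this out at a given order. For $p=1$, (4) says that $X^*$ is normal.

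For $p>1$, condition (4) depends on $\beta$ and can hold even when no linear combination of the regressors is normal.

**Corollary 3.1.** *Let $X^*=MV$, where $M$ is nonsingular and $V_1,\dots,V_p$ are independent and nonnormal. Then $\beta\neq0$ is identified under every error distribution satisfying Assumption 3.1 if and only if $M'\beta$ has no zero entry.*

Thus dependence among the measurement errors does not threaten identification as long as each factor $V_j$ affects the outcome.

## 4 Conclusion

We have derived the identified set of the linear errors-in-variables model when the errors are independent up to a normal component, without assuming any moments. It is governed by the normal components that the errors and the regressors can exchange, and it need not be connected. For arbitrarily dependent measurement errors, we have characterized the regressors that guarantee identification. That result ranges over all error distributions. It does not give the identified set for a fixed dependent error distribution when (4) has a nonzero solution.

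## A Proofs

We use three standard facts.

*Fact 1.* If $E[e^{\lambda\|T\|}]<\infty$ and $W$ is a bounded complex random variable, then $z\mapsto E[We^{iz'T}]$ is holomorphic on $\|\operatorname{Im}z\|<\lambda$. This follows by differentiating under the expectation.

*Fact 2.* If a scalar characteristic function agrees near zero with a function analytic at zero, then the variable has an exponential moment (Lukacs, 1970, Theorem 7.1.1). With Fact 1, it follows that a variable whose log characteristic function is quadratic near zero is normal.

*Fact 3.* A continuous function $g$ with $\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}g(x)=0$ for all small $x,h_1,h_2,h_3$ is a polynomial of degree at most two near the origin. Indeed, its convolutions with smooth kernels of small support have zero third derivatives, and they converge to $g$ locally uniformly. Also, a continuous function that is additive on a ball around the origin is linear on that ball.

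### A.1 Proof of Lemma 2.1

(i) Let $b\neq0$ satisfy (2). Setting $u=0$ gives $b'X^*\sim N(\mu,\gamma'b)$, and $\gamma'b>0$ by noncollinearity. Let the columns of $B$ be a basis of $\gamma^\perp$. Then $(b,B)$ is nonsingular, and (2) at $u=Bw$ shows that $B'X^*$ and $b'X^*$ are independent.

Conversely, let $\mu=E[b'X^*]$, and define $\gamma$ by $\gamma'B=0$ and $\gamma'b=\operatorname{Var}(b'X^*)$. For $u=Bw+zb$, independence gives
$$
\phi_{X^*}(u+vb)=\phi_{X^*}(Bw)\exp\big(i\mu(z+v)-\tfrac12(z+v)^2\gamma'b\big).
$$
This is (2), because $\gamma'u=z\gamma'b$.

(ii) The pair $(\mu,\gamma)$ is determined by $b$, since $\phi_{X^*}\ne0$ near the origin. For $b_1,b_2\in\mathcal N$, two applications of (2) give
$$
\phi_{X^*}(u+v_1b_1+v_2b_2)=\phi_{X^*}(u)\exp\Big(\sum_{j=1}^2\big(i\mu_jv_j-v_j\gamma_j'u-\tfrac12v_j^2\gamma_j'b_j\big)-v_1v_2\gamma_1'b_2\Big).
$$
Reversing their order shows that $\gamma_1'b_2=\gamma_2'b_1$. It follows that $\mathcal N$ is a subspace, that $(\mu,\gamma)$ is linear in $b$, and that $\gamma_1'b_2$ defines an inner product on $\mathcal N$.

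Take an orthonormal basis $b_1,\dots,b_m$ for this inner product, and put
$$
F_j=b_j'X^*-\mu_j,\quad G=\sum_j\gamma_jF_j,\quad R=X^*-G,\quad\Gamma=\sum_j\gamma_j\gamma_j',\quad Q=I_p-\sum_jb_j\gamma_j'.
$$
Then $\Gamma b_j=\gamma_j$, so $\gamma=\Gamma b$ on $\mathcal N$ and $\Gamma$ is positive definite there. Further, $u'R$ equals $(Qu)'X^*$ plus a constant, and $\gamma_j'Qu=0$. Repeated use of (2) gives
$$
\phi_{X^*}\Big(Qu+\sum_jv_jb_j\Big)=\phi_{X^*}(Qu)\prod_je^{i\mu_jv_j-v_j^2/2}.
$$
So $(F_1,\dots,F_m)$ is standard normal and independent of $R$. Finally, $u'R$ is degenerate if and only if $Qu=0$, that is, $u\in\mathcal N$. ∎

### A.2 Proof of Lemma 2.2

For symmetric $D$,
$$
\phi_{X^*}(u)e^{u'Du/2}=\phi_{R_*}(u)e^{-u'(\Gamma_*-D)u/2}. \tag{5}
$$
If $\Gamma_*-D\succeq0$, this is the characteristic function of the independent sum $R_*+N(0,\Gamma_*-D)$. Otherwise $u'(\Gamma_*-D)u<0$ on a nonempty open set, and hence for some $u$ with $u'R_*$ normal-free. The restriction of (5) to the line through that $u$ is not a characteristic function. So (5) is a characteristic function if and only if $\Gamma_*-D\succeq0$.

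If $b'R_*$ is degenerate, then (2) holds with $\gamma=\Gamma_*b$. Conversely, (5) with $D=\Gamma$ equals $\phi_R$, so $\Gamma_*-\Gamma\succeq0$ and $|\phi_R|\le|\phi_{R_*}|$. For $b\in\mathcal N$ we have $|\phi_R(vb)|=1$ for all $v$, and therefore $b'R_*$ is degenerate.

It follows that, when $\Gamma_*-D\succeq0$, the combination $u$ of $R_*+N(0,\Gamma_*-D)$ is degenerate exactly when $u\in\mathcal N$ and $u'(\Gamma_*-D)u=0$. ∎

### A.3 Proof of Theorem 2.1

Let $J=\{1,\dots,p+1\}\setminus K$, which is the set of $k$ with $\tilde a_k\ne0$. Write $\phi_k=\phi_{U_k}$ and $\tilde\phi_k=\phi_{\tilde U_k}$. Note that $Aa=\tilde A\tilde a=0$ and $A\tilde a=b$. For symmetric $\Omega$, define
$$
\Phi(s)=\phi_{X^*}(As)\,e^{s'\Omega s/2}\prod_{k\in K}\phi_k(s_k),\qquad f(u)=\Phi(u,0).
$$
Condition (iii) says that $f$ is the characteristic function of a noncollinear vector.

**Sufficiency.** Suppose that (i)–(iii) hold. By (ii), $s'\Omega\tilde a=(\Gamma b)'As$ and $\tilde a'\Omega\tilde a=b'\Gamma b$. Together with (2), this gives $\Phi(s+v\tilde a)=\Phi(s)e^{i\mu v}$. Since $s=((\tilde As)',0)'+s_{p+1}\tilde a$, we obtain
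$$
\Phi(s)=f(\tilde As)\,e^{i\mu s_{p+1}}. \tag{6}
$$
Let $\tilde X^*$ have characteristic function $f$, and let $\tilde\Sigma=\Sigma+\Omega$. Take $\tilde U_k=0$ for $k\in K$, $\tilde U_{p+1}=U_{p+1}+\mu$, and $\tilde U_k=U_k$ otherwise. With these components independent, the model satisfies Assumption 2.1. Multiplying (6) by $e^{-s'\tilde\Sigma s/2}\prod_{k\in J}\phi_k(s_k)$ shows that it is observationally equivalent to the true model.

**Necessity.** Take an observationally equivalent model and put $\Omega=\tilde\Sigma-\Sigma$. For $k\in K$, move $\tilde U_k$ from the error to $\tilde X_k^*$. This leaves the observables unchanged and preserves noncollinearity, so we may assume that $\tilde U_k=0$ for $k\in K$. Observational equivalence then reads
$$
\Phi(s)\prod_{k\in J}\phi_k(s_k)=\phi_{\tilde X^*}(\tilde As)\prod_{k\in J}\tilde\phi_k(s_k),\qquad s\in\mathbb R^{p+1}. \tag{7}
$$

*Step 1: near the origin.* Let $g_k=\varphi_{\tilde U_k}-\varphi_{U_k}$. For small $s$,
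$$
\varphi_{X^*}(As)-\varphi_{\tilde X^*}(\tilde As)+\tfrac12s'\Omega s=\sum_{k=1}^{p+1}g_k(s_k).
$$
The operator $\Delta_{ta}\Delta_{v\tilde a}\Delta_{he_k}$ annihilates each term on the left. Hence $\Delta_{ta_k}\Delta_{v\tilde a_k}\Delta_hg_k=0$ near zero. For $k\in J$, both $a_k$ and $\tilde a_k$ are nonzero, so by Fact 3 the function $g_k$ agrees near zero with a polynomial
$$
P_k(x)=i\nu_kx-\tfrac12\tau_kx^2.
$$
Here $\nu_k$ and $\tau_k$ are real because $g_k(-x)=\overline{g_k(x)}$.

Define, for all real arguments,
$$
\chi_k=\tilde\phi_ke^{-P_k}\quad(k\in J),\qquad\Psi(s)=\phi_{\tilde X^*}(\tilde As)\exp\Big(\sum_{k\in J}P_k(s_k)\Big).
$$
Then (7) becomes
$$
\Phi(s)\prod_{k\in J}\phi_k(s_k)=\Psi(s)\prod_{k\in J}\chi_k(s_k). \tag{8}
$$
Choose $\delta>0$ so that $\chi_k=\phi_k\neq0$ on $(-\delta,\delta)$ for $k\in J$, and $\Psi\ne0$ on $C=(-\delta,\delta)^{p+1}$. Then
$$
\Phi(s)=\Psi(s)\quad\text{whenever }|s_k|<\delta\text{ for all }k\in J. \tag{9}
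$$

*Step 2: extension to a tube.* By (9) at $s=v\tilde a$, the function $\varphi_{X^*}(vb)$ is quadratic for small $v$. So $b'X^*$ is normal by Fact 2.

Fix $s\in C$. Since $\tilde a_k=0$ for $k\in K$,
$$
\Phi(s+v\tilde a)=E\big[e^{i(As)'X^*}e^{ivb'X^*}\big]\,e^{(s+v\tilde a)'\Omega(s+v\tilde a)/2}\prod_{k\in K}\phi_k(s_k).
$$
This is entire in $v$ by Fact 1. Since $\tilde A\tilde a=0$, the function $\Psi(s+v\tilde a)$ equals $\Psi(s)$ times the exponential of a polynomial in $v$. It is therefore entire and never zero. The two functions agree for small real $v$ by (9), and hence for all $v$. Cancelling them in (8) gives
$$
\prod_{k\in J}\phi_k(s_k+v\tilde a_k)=\prod_{k\in J}\chi_k(s_k+v\tilde a_k),\qquad s\in C,\ v\in\mathbb R. \tag{10}
$$

*Step 3: extension to the whole space.* We show that
$$
\chi_k=\phi_k\text{ on }\mathbb R\text{ for }k\in J,\qquad\Phi=\Psi\text{ on }\mathbb R^{p+1}. \tag{11}
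$$

Suppose first that Assumption 2.2(i) holds. Each $\phi_k$ has the same zeros as the characteristic function of the $k$-th error, so it is nonzero on a dense open set. Hence
$$
\mathcal V=\{v:\phi_j(v\tilde a_j)\neq0\text{ for all }j\in J\}
$$
is dense in $\mathbb R$. For $v\in\mathcal V$, (10) at $s=0$ shows that $\chi_j(v\tilde a_j)\ne0$ for all $j\in J$.

Fix $k\in J$ and put $s=he_k$ in (10). For each $v\in\mathcal V$ we obtain a constant $c(v)$ such that
$$
\chi_k(x)=c(v)\,\phi_k(x)\qquad\text{for }|x-v\tilde a_k|<\delta.
$$
These intervals have a common length and dense centers, so they cover $\mathbb R$. If two of them overlap, their constants agree, because $\phi_k$ does not vanish identically on the overlap. The constants thus define a locally constant function on $\mathbb R$, which equals one at zero. So $\chi_k=\phi_k$. By (8), $\Phi=\Psi$ on a dense set, and by continuity everywhere.

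Suppose instead that Assumption 2.2(ii) holds. For $k\in J$, the function $x\mapsto\Phi(xe_k)$ is real analytic. By (9) and Fact 2, the $k$-th coordinate of $\tilde A'\tilde X^*$ has an exponential moment. By Fact 1, for fixed $(s_k)_{k\in K}$, both $\Phi$ and $\Psi$ are then real analytic in $(s_k)_{k\in J}$. So (9) gives $\Phi=\Psi$ everywhere. Now (8) yields $\Phi(xe_k)(\phi_k(x)-\chi_k(x))=0$ for $k\in J$. The first factor has isolated zeros, so (11) holds in this case too.

*Step 4: the three conditions.* By (11), $\tilde\phi_k=\phi_ke^{P_k}$ on $\mathbb R$ for $k\in J$. If $\tau_k>0$, then $\tilde U_k$ is not normal-free, and if $\tau_k<0$, then $U_k$ is not. So $\tau_k=0$, and $\tilde U_k$ is distributed as $U_k+\nu_k$. With $\nu_k=0$ for $k\in K$,
$$
\Phi(s)=\phi_{\tilde X^*}(\tilde As)\,e^{i\nu's}. \tag{12}
$$
Setting $s_{p+1}=0$ shows that $f$ is the characteristic function of a translate of $\tilde X^*$. This is (iii).

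Equation (12) also gives $\Phi(s+v\tilde a)=\Phi(s)e^{iv\nu'\tilde a}$. Wherever $\prod_{k\in K}\phi_k(s_k)\ne0$, this means that
$$
\phi_{X^*}(As+vb)=\phi_{X^*}(As)\exp\big(iv\nu'\tilde a-vs'\Omega\tilde a-\tfrac12v^2\tilde a'\Omega\tilde a\big). \tag{13}
$$
The identity extends to all $s$, by continuity under Assumption 2.2(i) and by analyticity under Assumption 2.2(ii).

Comparing $s=0$ with $s=a$ in (13) gives $a'\Omega\tilde a=0$. The range of $A'$ is $a^\perp$, so $\Omega\tilde a=A'\gamma$ for some $\gamma\in\mathbb R^p$. Then $s'\Omega\tilde a=\gamma'As$ and $\tilde a'\Omega\tilde a=\gamma'b$, so (13) is (2). Thus $b\in\mathcal N$, and $\gamma=\Gamma b$ by Lemma 2.1. These are (i) and (ii). ∎

### A.4 Proof of Corollary 2.1

Suppose that $a'\Sigma a>0$. Theorem 2.1 gives $\mathcal I\subseteq\beta+\mathcal N$. For the reverse inclusion, take $b\in\mathcal N$ and put
$$
T=\Sigma+A'\Gamma A,\qquad\mathcal L=\{s:As\in\mathcal N\}.
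$$
If $s\in\mathcal L$ and $s'Ts=0$, then $As=0$, so $s$ is a multiple of $a$, and then $s'\Sigma s=0$ forces $s=0$. Thus $T$ is positive definite on $\mathcal L$, which contains $\tilde a$. Define
$$
H=T-\frac{T\tilde a\tilde a'T}{\tilde a'T\tilde a},\qquad\Omega=A'\Gamma A-\tfrac12H.
$$
Then $H\tilde a=0$, which gives condition (ii). By the Cauchy–Schwarz inequality, $T\succeq H\succeq0$, and on $\mathcal L$ the form $s'Hs$ vanishes only at multiples of $\tilde a$. Hence $\Sigma+\Omega=T-\frac12H\succeq\frac12\Sigma$ belongs to $\mathcal S$.

The function
$$
f(u)=\phi_R(u)\,e^{-u'H_\eta u/4}\prod_{k\in K}\phi_k(u_k)
$$
is a characteristic function. If the combination $u$ of the corresponding vector is degenerate, then $u\in\mathcal N$ and $u'H_\eta u=0$. So $(u',0)'$ lies in $\mathcal L$ and is a multiple of $\tilde a$, which forces $u=0$. This proves (iii).

Suppose that $a'\Sigma a=0$, and let $\tilde\beta\in\mathcal I^\circ$. Since $K$ is empty and $\tilde Aa=-b$, equation (12) at $s=ta$ gives
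$$
|\phi_{\tilde X^*}(-tb)|=e^{t^2a'\tilde\Sigma a/2}\ge1\qquad\text{for all }t.
$$
So $b'\tilde X^*$ is degenerate, and $b=0$. ∎

### A.5 Proof of Corollary 2.3

Let $b=td$ with $t\ne0$. By Lemma 2.2, $\Gamma b=t\theta$. Condition (ii) of Theorem 2.1 reads $\omega_k\tilde a_k=t(A'\theta)_k$, and every entry of $A'\theta$ is nonzero. Hence $\tilde\beta$ can have no zero entry, and (3) gives the stated $\omega_k$. It remains to evaluate condition (c) of Corollary 2.2 for $D=\operatorname{diag}(\omega_1,\dots,\omega_p)$.

Put $w_k=\omega_k\tilde a_k^2/t^2=(A'\theta)_k\tilde a_k/t$. These numbers are nonzero, have the signs of the $\omega_k$, and sum to $\theta'A\tilde a/t=1$. In particular, at least one is positive. With $u_k=\tilde a_kx_k$ for $k\le p$ and $x_{p+1}=0$,
$$
u'(\theta\theta'-D)u=t^2q(x),\qquad q(x)=\Big(\sum_{k=1}^{p+1}w_kx_k\Big)^2-\sum_{k=1}^{p+1}w_kx_k^2.
$$
Because the $w_k$ sum to one, $q$ is unchanged when a constant is added to all coordinates of $x$. The restriction $x_{p+1}=0$ is therefore only a normalization.

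If two of the $w_k$ are positive, choose a nonzero $x$ supported on those two coordinates with $\sum_kw_kx_k=0$. Then $q(x)<0$, and $D$ is not removable by Lemma 2.2.

If only $w_j$ is positive, normalize $x_j=0$ instead. Then $q(x)\geq\sum_{k\neq j}|w_k|x_k^2$, so $q$ is positive at every nonconstant $x$. Hence $\theta\theta'-D$ is positive definite, and $D$ is removable. ∎

### A.6 Proof of Theorem 3.1

It is enough to prove (i) and (ii). Write $\phi,\varphi$ for $\phi_{X^*},\varphi_{X^*}$, and $\tilde\phi,\tilde\varphi$ for their counterparts for $\tilde X^*$.

**(i)** Near the origin, $\varphi_{X,Y}(s)$ is the sum of $\varphi(As)$, a function of $(s_1,\dots,s_p)$, a function of $s_{p+1}$, and a quadratic polynomial. Hence, for small $s$, $x\in\mathbb R^p$, $t$, and $v$,
$$
\Delta_{(x,0)}\Delta_{(0,t)}\Delta_{v\tilde a}\,\varphi_{X,Y}(s)=\big(\Delta_x\Delta_{t\beta}\Delta_{vb}\,\varphi\big)(As).
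$$
Computed in the alternative model, the left side is zero, because $\tilde A\tilde a=0$. So $\Delta_{t\beta}\Delta_{vb}\varphi(u)$ does not depend on $u$ near the origin. Call it $\kappa(t,v)$.

The identity $\Delta_{h+h'}g(u)=\Delta_hg(u+h')+\Delta_{h'}g(u)$ shows that $\kappa$ is additive in each argument near zero. It is continuous, so $\kappa(t,v)=-ctv$. Evaluating at $u=0$ gives $\kappa(-t,-v)=\overline{\kappa(t,v)}$, so $c$ is real.

**(ii)** It suffices to find $\tilde\beta\neq\beta$ and a noncollinear $\tilde X^*$ such that, on some cube $(-\delta,\delta)^{p+1}$,
$$
\varphi(u+t\beta)-\varphi(u)-\varphi(t\beta)=\tilde\varphi(u+t\tilde\beta)-\tilde\varphi(u)-\tilde\varphi(t\tilde\beta). \tag{14}
$$
To see this, let $\rho(x)=\max(1-|x|/\delta,0)$, which is a characteristic function. In each model take the regressors, the measurement error vector, and the equation error to be independent, with
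$$
\begin{aligned}
\phi_\eta(u)&=\tilde\phi(u)\prod_k\rho(u_k), & \phi_\varepsilon(t)&=\tilde\phi(t\tilde\beta)\rho(t),\\
\phi_{\tilde\eta}(u)&=\phi(u)\prod_k\rho(u_k), & \phi_{\tilde\varepsilon}(t)&=\phi(t\beta)\rho(t).
\end{aligned}
$$
The two observable characteristic functions agree on the cube by (14), and both vanish outside it.

*Case 1: $b$ and $\beta$ are linearly independent.* Replacing $b$ by $-b$ if necessary, assume that $c\geq0$. Choose $\ell$ with $\ell'b=1$ and $\ell'\beta=0$, and put $P=I_p-b\ell'$. Equation (4) at the point $Pu$, with $v=\ell'u$, gives
$$
\varphi(u+t\beta)-\varphi(u)=\varphi(Pu+t\beta)-\varphi(Pu)-ct\,\ell'u. \tag{15}
$$

Let $\tilde\beta=\beta+b$. Choose $r$ with $r'\tilde\beta=0$ and $r'b\neq0$, and put $S=c\ell\ell'+rr'$. Let $\tilde X^*$ be distributed as the independent sum $P'X^*+N(0,S)$, so that
$$
\tilde\varphi(u)=\varphi(Pu)-\tfrac12u'Su.
$$
If $u'\tilde X^*$ is degenerate, then $Pu=0$ and $r'u=0$. The first equation makes $u$ a multiple of $b$, and the second then gives $u=0$. So $\tilde X^*$ is noncollinear.

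Since $P\tilde\beta=\beta$ and $S\tilde\beta=c\ell$, the right side of (14) equals
$$
\varphi(Pu+t\beta)-\varphi(Pu)-\varphi(t\beta)-ct\,\ell'u.
$$
By (15), this is the left side.

*Case 2: $b$ is a multiple of $\beta$.* Rescale $b$ and $c$ so that $b=\beta$. By (4), the function $t\mapsto\varphi(u+t\beta)-\varphi(u)+\frac12ct^2$ is additive on an interval around zero that does not depend on small $u$. Hence
$$
\varphi(u+t\beta)=\varphi(u)+tq(u)-\tfrac12ct^2 \tag{16}
$$
near the origin, for a continuous complex function $q$. At $u=0$, Fact 2 shows that $T=\beta'X^*$ is normal with variance $c$, and $c>0$ by noncollinearity. Translating $X^*$ changes neither (4) nor (14), so assume that $E[T]=0$.

We show that $q$ is real and linear near the origin. For each small $u$, Fact 1 extends the exponential of (16) to all complex $t$. Setting $t=-iy$ gives
$$
\phi^y(u):=E\big[e^{iu'X^*}e^{yT-cy^2/2}\big]=\phi(u)e^{-iyq(u)},\qquad y\in\mathbb R.
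$$
The weight $e^{yT-cy^2/2}$ is positive with mean one, so $\phi^y$ is a characteristic function. Since $|\phi^y(u)|\le1$ for all $y$ and $\phi(u)\ne0$, the number $q(u)$ is real. In particular, $|\phi^y(u)|=|\phi(u)|$.

Apply the Cauchy–Schwarz inequality to $e^{iu'X^*}-\phi^y(u)$ and $e^{iw'X^*}-\phi^y(w)$ under the weighted distribution. For small $u,w$ and all $y$,
$$
\big|\phi(u+w)e^{-iy[q(u+w)-q(u)-q(w)]}-\phi(u)\phi(w)\big|^2\le\big(1-|\phi(u)|^2\big)\big(1-|\phi(w)|^2\big).
$$
Take $u$, $w$, and $u+w$ in a ball on which $|\phi|>3/4$. The right side is less than one. If $q(u+w)\neq q(u)+q(w)$, some $y$ makes the left side equal to $(|\phi(u+w)|+|\phi(u)\phi(w)|)^2>1$, a contradiction. So $q$ is additive near the origin, and $q(u)=-\gamma'u$ there for a real vector $\gamma$.

Taking $u$ proportional to $\beta$ in (16) gives $\gamma'\beta=c$. The left side of (14) is now $-t\gamma'u$. Put
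$$
\tilde\beta=2\beta,\qquad S=\frac{\gamma\gamma'}{2c}+I_p-\frac{\beta\beta'}{\beta'\beta},\qquad\tilde X^*\sim N(0,S).
$$
Then $S$ is positive definite and $S\tilde\beta=\gamma$, so (14) holds. ∎

### A.7 Proof of Corollary 3.1

Near the origin, $\varphi_{X^*}(u)=\sum_j\varphi_{V_j}((M'u)_j)$.

If $(M'\beta)_j=0$, choose $b$ with $M'b=e_j$. Then $\Delta_{t\beta}$ annihilates the $j$-th term and $\Delta_{vb}$ annihilates the others. So (4) holds with $c=0$.

Conversely, suppose that $M'\beta$ has no zero entry and that some $b\neq0$ satisfies (4). Choose $j$ with $(M'b)_j\neq0$, and take a further difference of (4) in the direction $(M')^{-1}e_j$. This shows that all small third differences of $\varphi_{V_j}$ vanish near zero. By Facts 2 and 3, $V_j$ is normal, a contradiction. The result now follows from Theorem 3.1. ∎
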